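# On the orders of convergence attainable by Truncated-Newton algorithms

Claude

*Autonomous unpublished manuscript*

With forcing terms $\|g\|^t$, $0<t\le 1$, the Truncated-Newton algorithm of Dembo and Steihaug converges with order at least $1+t$. We ask which orders it really has, in exact arithmetic and fixed dimension, at a minimizer with positive definite Hessian. If the Hessian is Lipschitz continuous, no rule for stopping the conjugate gradient iteration gives an exact order strictly between $1$ and $3/2$. If the function is $C^3$, its Hessian at the minimizer has simple eigenvalues, and its third derivative there avoids a null set, then the only possible exact orders above $1$ are $3/2$, the golden ratio $\varphi$, and $2$. Each of these occurs for some such function. For these generic functions, any $t>\varphi-1=0.618\ldots$ already gives R-order $2$ on every infinite run that converges to the minimizer. In three or more variables this threshold cannot be lowered.

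*Key words:* Unconstrained Optimization, Truncated-Newton Methods, Forcing Sequences, Order of Convergence.

## 1. Introduction

Let $x^*$ be a local solution of

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x), \tag{1.1}$$

and let $g$ and $H$ denote the gradient and Hessian of $f$. We assume that

1. $f$ is $C^2$ near $x^*$, and $H^*=H(x^*)$ is positive definite, with distinct eigenvalues $\mu_1<\dots<\mu_m$;
2. $\|H(x)-H^*\|=O(\|x-x^*\|)$.

Norms are Euclidean, and $\gamma_k=\|g(x_k)\|$.

At an iterate $x_k$, the TNCG algorithm of Dembo and Steihaug [5] applies the conjugate gradient (CG) method, started at zero, to $H(x_k)p=-g(x_k)$. It returns the first CG iterate $p_k$ whose residual $r_k=H(x_k)p_k+g(x_k)$ satisfies

$$\|r_k\|\le\eta_k\gamma_k. \tag{1.2}$$

The algorithm also has a curvature test and a line search. We suppose that the curvature tolerance is below $\mu_1$ and that the unit step is tried first. Both safeguards are then inactive near $x^*$ (see [5, Theorem 2.2] and its proof), and

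$$x_{k+1}=x_k+p_k. \tag{1.3}$$

A central feature of TNCG is that its order of convergence is a parameter. The forcing sequence

$$\eta_k=\min\{1/k,\ \kappa\gamma_k^{\,t}\},\qquad 0<t\le1,\quad\kappa>0, \tag{1.4}$$

gives $\gamma_{k+1}=O(\gamma_k^{1+t})$ [4, 5]; in [5], $\kappa=1$. This is a one-sided bound. Can the algorithm actually converge with the order that was requested?

Known results do not answer this. Those of Dembo, Eisenstat and Steihaug [4] and Cătinaş [2] characterize the order through the residuals, but do not determine which residual sequences CG can produce. Eisenstat and Walker [6] obtain R-order at least $\varphi=(1+\sqrt5)/2$ from a forcing term of size $O(\gamma_{k-1})$. Rebjock and Boumal [14] extend the guarantee $1+t$, for $t<1$, to nonisolated minimizers.

We show that the answer is usually no. Section 2 restricts the possible orders and shows that, for generic $f$, R-order two follows from a tolerance much looser than $t=1$. Section 3 treats other minor iterations. Section 4 shows that the exceptional orders occur. All proofs are in the Appendix.

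## 2. Attainable orders

A *Newton–CG sequence* is an infinite sequence $x_k\to x^*$, with $x_k\neq x^*$, that satisfies (1.3) for large $k$, where $p_k$ is obtained by $j_k\ge1$ CG steps. The numbers $j_k$ may be chosen in any way. Put

$$\tau_k=\frac{\log\gamma_{k+1}}{\log\gamma_k}.$$

The sequence has *exact order* $\tau$ if $\tau_k\to\tau$. This holds, for example, if $\|x_{k+1}-x^*\|/\|x_k-x^*\|^\tau$ stays between positive constants. Its *R-order* is $\liminf_k|\log\gamma_k|^{1/k}$ (cf. [13]). Neither notion changes if $\gamma_k$ is replaced by $\|x_k-x^*\|$.

The first result says that, below order $3/2$, each successive acceleration uses up an eigenvalue.

**Theorem 2.1.** *Let $\{x_k\}$ be a Newton–CG sequence, $q_k=\gamma_{k+1}/\gamma_k$, and $K\ge0$. Suppose that, as $k\to\infty$ through some infinite set,*

$$q_{k+l}\to0,\quad \frac{\gamma_{k+l}}{q_{k+l}^2}\to0\quad(0\le l\le K),\qquad \frac{q_{k+l+1}}{q_{k+l}}\to0\quad(0\le l<K). \tag{2.1}$$

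*Then $K\le m-2$, and $j_{k+K}\ge K+1$ for all large $k$ in the set. In particular, no Newton–CG sequence has an exact order in $(1,3/2)$.*

We call $f$ *generic* if it is $C^3$ near $x^*$, $m=n$, and its cubic Taylor term at $x^*$ satisfies conditions (G1) and (G2) of the Appendix. For every $H^*$ with simple eigenvalues, these conditions fail only on a Lebesgue null set of cubic forms (Lemmas A.2 and A.3). They put no restriction on the starting point.

**Theorem 2.2.** *If $f$ is generic and a Newton–CG sequence has exact order $\tau>1$, then*

$$\tau\in\Big\{\frac32,\ \frac{1+\sqrt5}{2},\ 2\Big\}.$$

The following informal picture explains these numbers. Let $y_i$ be an eigencomponent of $g(x_k)$ that is much larger than $\gamma_{k+1}$. After the step it is typically the sum of a CG residual of size $\gamma_{k+1}^2/|y_i|$ and a Taylor remainder of size $\gamma_k^2$. To sustain an order between $1$ and $2$, these terms must keep cancelling. If $y_i$ is the dominant component, cancellation requires $\gamma_{k+1}^2\approx\gamma_k^3$. If $y_i$ is the remainder left by the previous step, it requires $\gamma_{k+1}\approx\gamma_k\gamma_{k-1}$, the error recurrence of the secant method.

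Our main result is that a sequence which beats the secant recurrence, by however little, has R-order two.

**Theorem 2.3.** *Let $f$ be generic, and let a Newton–CG sequence satisfy*

$$\gamma_{k+1}=o(\gamma_k\gamma_{k-1}). \tag{2.2}$$

*For every $K$ there is a constant $C_K$ such that, among any $K$ consecutive sufficiently late iterations, at most $n-1$ violate $\gamma_{k+1}\le C_K\gamma_k^2$. Moreover,*

$$\lim_{k\to\infty}|\log\gamma_k|^{1/k}=2.$$

*Condition (2.2) follows from (1.2) if $\eta_k=o(\gamma_{k-1})$ or $\eta_k=o(\gamma_k^{\varphi-1})$.*

Thus $t=0.62$ in (1.4) gives R-order $2$ for generic $f$, where the classical guarantee is $1.62$. Likewise, multiplying the forcing term of [6] mentioned above by any sequence tending to zero raises its guarantee, for TNCG and generic $f$, from $\varphi$ to $2$. The theorem permits rare slow steps, and we do not claim Q-quadratic convergence.

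**Corollary 2.4.** *Let a Newton–CG sequence satisfy (1.2) with the forcing sequence (1.4).*

(i) *If $t<1/2$, its R-order is at least*

$$(1+t)^{1-1/m}\,\min\Big\{\frac32,\frac1{1-t}\Big\}^{1/m}>1+t.$$

(ii) *If $f$ is generic, its R-order exceeds $1+t$ unless $t\in\{1/2,\ \varphi-1,\ 1\}$.*

By Theorem 2.3 and Section 4, all three exceptions are needed. One of them is the textbook choice $t=1/2$ [12].

## 3. Extensions

### 3.1. Preconditioning

A fixed positive definite preconditioner amounts to a linear change of variables. The statements of Section 2 are unaffected by a change of norm. They therefore hold for the preconditioned algorithm, with $m$ and genericity referring to the transformed function.

### 3.2. Conjugate residuals

The conjugate residual method is proposed in [5] as another minor iteration. It satisfies (A.1) below with $r^THQ(H)g=0$ as the orthogonality relation. This inserts a positive factor $\mu_l$ in the $l$th term of (A.5), which affects none of the arguments. The results of Section 2 thus hold for conjugate residuals with unit steps, with (G1) modified accordingly.

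## 4. Examples

Take coordinates with $x^*=0$ and $H^*$ diagonal. We write $A\asymp B$ if $|A/B|$ stays between positive constants. If $f$ is $C^3$ and $H^*=\operatorname{diag}(\mu_1,\dots,\mu_n)$ has simple eigenvalues, put

$$w_i=\prod_{l\ne i}\frac1{\mu_l-\mu_i},\qquad \nu_{ia}=\frac{\partial_i\partial_a^2f(0)}{2\mu_a^2}.$$

**Theorem 4.1.** *Let $f$ be $C^3$ near $0$, let $m=n$, and assume one of the following.*

(a) *$\tau=3/2$, $n\ge2$ and $\nu_{11}\nu_{22}\ne0$.*

(b) *$\tau=\varphi$, $n\ge3$ and, for each cyclic permutation $(a,b,d)$ of $(1,2,3)$,*

$$w_a\nu_{aa}\nu_{ab}<0,\qquad |\nu_{ia}|>|\nu_{aa}|+2|w_i\nu_{da}/w_d|\quad(4\le i\le n). \tag{4.1}$$

*In (1.4), let either $1/4<t<\tau-1$, or $t=\tau-1$ with $\kappa$ sufficiently large. Then there are starting points arbitrarily close to $0$ from which TNCG generates a Newton–CG sequence with $\gamma_{k+1}\asymp\gamma_k^\tau$.*

Every generic $f$ with $n\ge2$ satisfies (a). Condition (4.1) defines a nonempty open set of cubic terms, since the $\nu_{ia}$ are multiples of distinct coefficients. It is therefore satisfied by some generic functions in every dimension $n\geq3$. A simple function satisfying (4.1) is

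$$\tfrac12(x_1^2+2x_2^2+3x_3^2)+x_1^3+x_2^3+x_3^3-x_1x_2^2+x_2x_3^2-x_3x_1^2 .$$

A run for $f$ with $\kappa=s^{-t}$ is a rescaled run for $s^{-2}f(sx)$ with $\kappa=1$, and this scaling preserves genericity. So the endpoint $t=\tau-1$ also occurs with $\kappa=1$. In particular, for $n\ge3$ none of the symbols $o$ in Theorem 2.3 can be replaced by $O$.

The next example shows the role of the hypotheses. Assumption 2 is not imposed here.

**Theorem 4.2.** *Let $1<\tau\le2$, let $0<t<\tau-1$, and near $0$ let*

$$f(x)=\tfrac12(x_1^2+2x_2^2)-|x_1|^{2\tau}+|x_2|^{2\tau}.$$

*Then TNCG with (1.4) converges to $0$ with exact order $\tau$ from suitable starting points.*

For $\tau<3/2$ this Hessian is only Hölder continuous, so Theorem 2.1 needs assumption 2. For $\tau>3/2$ the function is $C^3$ with zero cubic term, so Theorems 2.2 and 2.3 need genericity. Over all functions satisfying assumptions 1 and 2, the exact orders in $(1,2]$ that occur form precisely the interval $[3/2,2]$.

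## 5. Conclusion

The exponent in the forcing sequence gives a lower bound on the order of TNCG. For generic functions, that bound can equal the R-order for only three exponents, and all exponents above $\varphi-1$ give the same R-order as Newton's method.

The closest earlier work on this mechanism concerns quadratic functions and a fixed number of CG steps per restart. Akaike [1] treated one step, and Forsythe [8] showed in general that such an iteration terminates or converges no faster than linearly. Colbrook, Stepaniants and Townsend [3] have settled the behavior of its directions. Here the number of steps is arbitrary, and the exceptional orders come from the nonquadratic term. The least Q-order of variable metric methods was studied by Yuan [15] and by Liu, Li and Wen [11].

Our results are asymptotic. Their constants depend on the dimension and the eigenvalue gaps, and on a large problem the regime they describe may lie beyond working precision. We have not determined the least R-order for generic $f$ when $t<\varphi-1$, except at $t=1/2$.

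## Appendix

We keep the coordinates of Section 4. Consider one step from a point $x$ near $0$, and omit the index $k$. Superscripts $+$ and $-$ refer to the next and previous iterates. After $j\le n$ CG steps,

$$r=R(H)g,\qquad R(\lambda)=\prod_{s=1}^j\Big(1-\frac\lambda{\theta_s}\Big),\qquad r^TQ(H)g=0\ \text{ if }\deg Q<j, \tag{A.1}$$

where the $\theta_s$ lie between the extreme eigenvalues of $H$ (see [9] or [14, Section 2.1]). Hence $R$, and its quotients by products of the factors $\lambda-\theta_s$, have uniformly bounded coefficients. It follows that $r$, $p$ and $x^+$ are $O(\gamma)$, and

$$g^+=r+\int_0^1[H(x+sp)-H(x)]p\,ds=r+O(\gamma^2). \tag{A.2}$$

Let $P_i$ be the spectral projector of $H^*$ for $\mu_i$. The eigenvalues of $H(x)$ form $m$ clusters. The $i$th lies within $O(\gamma)$ of $\mu_i$ and has projector $P_i(x)=P_i+O(\gamma)$ [10]. With $y_i=\|P_i(x)g\|$ and $\rho_i=\|P_i(x)r\|$, we obtain

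$$y_i^+=\rho_i+O(\gamma^2). \tag{A.3}$$

If $f$ is $C^3$ and $m=n$, there is a $C^1$ orthogonal eigenvector matrix $V(x)$ with $V(0)=I$. In that case we use the signed components $y=V(x)^Tg$ and $\rho=V(x)^Tr$. Let $c$ be the cubic Taylor term of $f$ at $0$, and set

$$N(v)=(\nabla c)\big((H^*)^{-1}v\big).$$

If $\|r\|=o(\gamma)$, then $p=-(H^*)^{-1}g+o(\gamma)$, and the integral in (A.2) is $\nabla c(p)+o(\gamma^2)$. Passing from $V(x)$ to $V(x^+)$ contributes $O(\gamma\gamma^+)=o(\gamma^2)$. Therefore

$$y^+=\rho+N(y)+o(\gamma^2)\qquad\text{whenever }\|r\|=o(\gamma). \tag{A.4}$$

Finally, define

$$S(v)=\{i:P_iv\ne0\},\qquad L_i(v)=\sum_{l\ne i}\frac{\|P_lv\|^2}{\mu_l-\mu_i}. \tag{A.5}$$

For $v\neq0$, the rational function $\sum_{l\in S(v)}\|P_lv\|^2/(\mu_l-z)$ has a nonzero numerator of degree $|S(v)|-1$. Hence

$$\#\{i\notin S(v):L_i(v)=0\}\le|S(v)|-1. \tag{A.6}$$

**Lemma A.1.** (i) *Let $h=O(\gamma)$ be the largest diameter of a cluster, so that $h=0$ if $m=n$. Then, uniformly in $j$,*

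$$|\rho_iy_i|=O(\|r\|^2+hy_i^2).$$

(ii) *Consider a sequence of steps with $x\to0$, $\gamma^2/\|r\|\to0$, $r/\|r\|\to v$ and $|y_i|/\|r\|\to\infty$. Then $i\notin S(v)$, and some root of $R$ tends to $\mu_i$. If $L_i(v)\ne0$, then also $\|r\|^2=O(|\rho_iy_i|)$.*

**Proof.** Let $g_\lambda$ and $r_\lambda$ be the projections of $g$ and $r$ on the eigenspace of $H$ for $\lambda$. Let $W$ be a nonempty product of factors $\lambda-\theta_s$ of $R$, and let $Q=R/W$. By (A.1),

$$\sum_{\lambda\text{ in cluster }i}R(\lambda)Q(\lambda)\|g_\lambda\|^2=-\sum_{\text{other }\lambda}\frac{\|r_\lambda\|^2}{W(\lambda)}. \tag{A.7}$$

(i) Fix $\delta>0$ such that the $\mu_l$ are at least $3\delta$ apart, and let $J=[\mu_i-\delta/2,\mu_i+\delta/2]$. If no root is within $\delta$ of $\mu_i$, then $|R|$ is bounded below on $J$. So $y_i=O(|\rho_i|)$, and the claim follows.

Otherwise let $W$ contain exactly the roots within $\delta$ of $\mu_i$. The right side of (A.7) is $O(\|r\|^2)$. On $J$, the polynomial $Q$ has constant sign and is bounded away from zero. So the left side equals $R(\bar\lambda)\sum Q(\lambda)\|g_\lambda\|^2$ for some $\bar\lambda$ in the convex hull of the cluster, and $|R(\bar\lambda)|y_i^2=O(\|r\|^2)$. Now use $|\rho_i|\le(|R(\bar\lambda)|+O(h))|y_i|$.

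(ii) By (i), $\rho_i=O(\|r\|^2/|y_i|+\gamma^2)=o(\|r\|)$, so $i\notin S(v)$. At some eigenvalue in the cluster, $|R|\le|\rho_i/y_i|\to0$. Hence some root $\theta$ tends to $\mu_i$. Take $W=\lambda-\theta$ in (A.7). The right side is $-(L_i(v)+o(1))\|r\|^2$, and the left side is $O(|\rho_iy_i|)$ by the Cauchy–Schwarz inequality. ∎

The proofs of Theorems 2.1–2.3 examine a fixed finite window of iterates $x_{k+l}$, as $k\to\infty$ through an infinite set. By passing to a subsequence, we assume that the finitely many ratios considered have limits, possibly infinite. In particular, we put

$$v_l=\lim g(x_{k+l})/\gamma_{k+l},\qquad S_l=S(v_l).$$

Once $l$ is fixed, quantities without an iteration index refer to $x_{k+l}$.

**Proof of Theorem 2.1.** For $0\le l\le K$, let $U_l$ be the set of $i$ for which $|y_i|/\gamma^+\to\infty$ at $x_{k+l}$. Since $\gamma^+=o(\gamma)$, we have $S_l\subset U_l$.

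By (2.1), $\gamma^2=o((\gamma^+)^2/\gamma)=o(\gamma^+)$. So (A.2) gives $\|r\|/\gamma^+\to1$ and $r/\|r\|\to v_{l+1}$. Lemma A.1(ii) now shows that $U_l\cap S_{l+1}=\emptyset$.

Let $l<K$, $i\in U_l$ and $L_i(v_{l+1})\ne0$. By the same lemma, $|\rho_i|$ is at least a positive multiple of $(\gamma^+)^2/\gamma$. By (A.3), so is $|y_i^+|$. The last condition in (2.1) says that $\gamma^{++}=o((\gamma^+)^2/\gamma)$, and hence $i\in U_{l+1}$.

By (A.6), at most $|S_{l+1}|-1$ elements of $U_l$ are therefore missing from $U_{l+1}$. All elements of $S_{l+1}$ are new. Thus $|U_{l+1}|\ge|U_l|+1$, and $|U_K|\ge K+1$.

As $U_K$ misses $S_{K+1}$, we get $K+1\le m-1$. Each $\mu_i$ with $i\in U_K$ is the limit of a root of $R$, so $j_{k+K}\ge K+1$ eventually. The argument applies to every subsequence, so this holds for all large $k$ in the original set. An exact order in $(1,3/2)$ would give (2.1) for every $K$, which is impossible. ∎

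We now let $m=n$ and state the two conditions on $c$.

**(G1)** For every real $v\ne0$,

$$\#\{i:N_i(v)=0\}+\#\{i\notin S(v):L_i(v)=0\}\le|S(v)|-1.$$

**(G2)** Let $K\ge1$, let $B_0,\dots,B_{K+1}\subset\{1,\dots,n\}$, and put $\beta_l=|B_l\cap B_{l+1}|$. If $\beta_l\ge\beta_K$ for $0\le l\le K$, then the system

$$\begin{aligned}
v_{1,i}&=0 &&(i\in B_0),\\
v_{l+1,i}&=N_i(v_l) &&(i\in B_l,\ 1\le l<K),\\
0&=N_i(v_K) &&(i\in B_K\setminus B_{K+1}),
\end{aligned}\tag{A.8}$$

in real vectors $v_1,\dots,v_K$ with $v_l$ supported in $B_l$, has only the zero solution.

**Lemma A.2.** *Almost every cubic form satisfies* (G1).

**Proof.** If (G1) fails at a unit vector $v$ with support $S$, there are index sets $I$ and $J$ with $J\cap S=\emptyset$ and $|I|+|J|=|S|$ such that $N_i(v)=0$ on $I$ and $L_i(v)=0$ on $J$. Fix one of the finitely many triples $(S,I,J)$.

The equations for $J$ are linear in the squares of the coordinates indexed by $S$. Their matrix is a Cauchy matrix of rank $|J|$. So the unit vectors with support exactly $S$ that satisfy them form a manifold $Z$ of dimension $|I|-1$, or the empty set.

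For $v\ne0$, the linear map $c\mapsto N(v)$ is onto $\mathbb R^n$. Indeed, with $u=(H^*)^{-1}v$, the form $c(x)=(u^Tx)^2(z^Tx)$ gives $N(v)=\|u\|^4z+2\|u\|^2(u^Tz)u$, an invertible function of $z$.

The pairs $(c,v)$ with $v\in Z$ and $N_i(v)=0$ on $I$ thus form a manifold of dimension one less than that of the space of cubics. Its projection to that space is a null set. ∎

The system (A.8) has at least as many equations as unknowns. Their independence is not evident, because the same cubic appears at every step. We prove the lemma by reduction modulo $2$, in the spirit of Gleason's transversality argument for iterated quadratic polynomials (see [7]), followed by a Kronecker substitution.

**Lemma A.3.** *Almost every cubic form satisfies* (G2).

**Proof.** There are countably many choices of $K$ and the $B_l$, so fix one. The diagonal substitution $v=(H^*)^{1/2}z$ preserves supports and conjugates $N$ to the gradient of the cubic $c((H^*)^{-1/2}z)$. We may therefore suppose that $N=\nabla c$. Then (A.8) makes sense over any field.

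*Step 1: a linear system.* For $n\times n$ matrices $M_1,\dots,M_K$ and vectors $u_l$ supported in $B_l$, consider

$$\begin{aligned}
u_{1,i}&=0 &&(i\in B_0),\\
u_{l+1,i}&=(M_lu_l)_i &&(i\in B_l,\ 1\le l<K),\\
0&=(M_Ku_K)_i &&(i\in B_K\setminus B_{K+1}).
\end{aligned}\tag{A.9}$$

Choose sets $E_l\subset B_l\cap B_{l+1}$ of size $\beta_K$, for $0\le l\le K$. Let $M_l$ be the matrix of a permutation that preserves $B_l$ and takes $E_{l-1}$ onto $E_l$.

The last equations force $u_K$ to be supported in $E_{K-1}$. Working backwards, $u_{l+1}=M_lu_l$ and $u_l$ is supported in $E_{l-1}$. Since $E_0\subset B_0$, the first equations give $u_1=0$, and so every $u_l$ is zero.

This argument is valid over $\mathbb F_2$. Hence some maximal minor of (A.9) is a nonzero polynomial over $\mathbb F_2$ in the entries of the $M_l$. Each entry occupies at most one position in the coefficient matrix, so the minor has degree at most one in each entry.

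*Step 2: one cubic in characteristic two.* Let $\zeta_{ij}$ be indeterminates, and let $\mathbb K$ be the algebraic closure of $\mathbb F_2(\zeta)$. Take $c(z)=\sum_{i,j}\zeta_{ij}z_iz_j^2$. Over $\mathbb K$,

$$N_i(z)=\sum_j\zeta_{ij}z_j^2.$$

Given a solution of (A.8) over $\mathbb K$, put $u_{l,i}=v_{l,i}^{2^{K+1-l}}$. Raise the equations containing $N(v_l)$ to the power $2^{K-l}$. Since squaring is additive, we obtain (A.9) with

$$(M_l)_{ij}=\zeta_{ij}^{2^{K-l}}.$$

By uniqueness of binary expansions, this substitution takes distinct squarefree monomials to distinct monomials. The minor from Step 1 therefore remains nonzero. So (A.8) has only the zero solution over $\mathbb K$ for this cubic.

*Step 3: real cubics.* Give the coordinates of $v_l$ weight $2^l$. Each equation in (A.8) is then homogeneous. For the cubic of Step 2, the Nullstellensatz shows that the ideal of the equations contains a power of every unknown. If $D$ is a sufficiently large multiple of $2^K$, the monomial multiples of the equations that have weight $D$ thus span all polynomials of weight $D$.

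This says that a certain matrix has full row rank. Its entries are integer polynomials in the coefficients of $c$. One of its maximal minors is nonzero at the cubic of Step 2, and hence is a nonzero integer polynomial.

That polynomial is nonzero at almost every real cubic, and at such a cubic the same spanning property holds. A power of each unknown has weight $D$, so every solution of (A.8) is zero. ∎

**Lemma A.4.** *If $f$ is generic, every Newton–CG sequence satisfies $\gamma_k^2=O(\gamma_{k+1})$.*

**Proof.** Otherwise $\gamma^+=o(\gamma^2)$ and $g/\gamma\to v$ along a subsequence. By (A.2), $r=O(\gamma^2)$. For $i\in S(v)$, Lemma A.1(i) gives $\rho_i=O(\gamma^3)$, and then (A.4) gives $N_i(v)=0$. This contradicts (G1). ∎

**Proof of Theorem 2.2.** Theorem 2.1 and Lemma A.4 leave only $3/2\le\tau\le2$. Let $3/2<\tau<2$ and $\tau\ne\varphi$. We prove the stronger statement that

$$\text{there is no infinite set of }k\text{ along which }\tau_{k+l}\to\tau\text{ for all }0\le l<n. \tag{A.10}$$

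Suppose there is one. At each of these $n$ steps, (A.2) gives $\|r\|=\gamma^{\tau+o(1)}$ and $r/\|r\|\to v_{l+1}$. For $0\le l\le n$, let $a_{l,i}\in[1,\infty]$ be the limit of $\log|y_i|/\log\gamma$ at $x_{k+l}$. Thus $a_{l,i}=1$ for $i\in S_l$.

Call a pair $(l,i)$ with $0\le l<n$ *exceptional* if $N_i(v_l)=0$, or if $i\notin S_{l+1}$ and $L_i(v_{l+1})=0$. By (G1), the number $X$ of exceptional pairs satisfies

$$X\le\sum_{l=0}^n(|S_l|-1). \tag{A.11}$$

Suppose that $(l,i)$ is not exceptional and that $a=a_{l,i}<\tau$. Lemma A.1 gives $i\notin S_{l+1}$ and $|\rho_i|=\gamma^{2\tau-a+o(1)}$. Also $N_i(y)\asymp\gamma^2$. If $a\ne2\tau-2$, one of these two terms dominates in (A.4), and so

$$a_{l+1,i}=F(a),\qquad F(a)=\frac{\min\{2\tau-a,\,2\}}{\tau}.$$

Define

$$\mathcal A=\begin{cases}\{1,\ 2/\tau\}&\text{if }\tau>\varphi,\\ \{1\}\cup(2\tau-2,\ 2/\tau]&\text{if }\tau<\varphi.\end{cases}$$

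This set lies in $[1,\tau)$ and omits $2\tau-2$. We check that $F$ maps it into itself. In both cases $F(1)=2/\tau$. If $\tau>\varphi$, then $2/\tau<2\tau-2$, so $F(2/\tau)=2/\tau$. If $\tau<\varphi$, then $F$ maps the nonempty interval $(2\tau-2,2/\tau]$ onto $[2-2/\tau^2,2/\tau)$, and

$$2-\frac2{\tau^2}-(2\tau-2)=\frac{2(\tau-1)(1+\tau-\tau^2)}{\tau^2}>0.$$

Now let $i\in S_l$. Until an exceptional pair with index $i$ occurs, the subsequent values of $a_{\cdot,i}$ stay in $\mathcal A$, and $i$ cannot belong to a later support. So if also $i\in S_{l'}$ with $l'>l$, some pair $(l'',i)$ with $l\le l''<l'$ is exceptional.

Counting the first occurrence of each index separately, we get $\sum_{l=0}^n|S_l|\le n+X$. Together with (A.11), this gives $n+1\le n$, a contradiction. ∎

**Proof of Theorem 2.3.** By (2.2), $\gamma=o(\gamma^-)$. Hence (A.2) gives

$$\|r\|=o(\gamma\gamma^-). \tag{A.12}$$

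Suppose that the first assertion fails for some $K$. Then there is a sequence of windows for which at least $n$ of the limits

$$\sigma_l=\lim\gamma_{k+l}^2/\gamma_{k+l+1}\qquad(0\le l<K)$$

are zero. All these limits are finite by Lemma A.4.

For $0\le l\le K$, let $B_l$ be the set of $i$ for which $|y_i|/(\gamma^-)^2$, evaluated at $x_{k+l}$, has a positive or infinite limit. Lemma A.4 gives $S_l\subset B_l$. For $i\in B_l$, Lemma A.1(i) and (A.12) give

$$\rho_i=O(\|r\|^2/|y_i|)=o(\gamma^2).$$

By (A.4), $y_i^+/\gamma^2\to N_i(v_l)$. Consequently, for $l<K$ and $i\in B_l$,

$$v_{l+1,i}=\sigma_lN_i(v_l),\qquad\text{and}\qquad i\in B_{l+1}\iff N_i(v_l)\ne0. \tag{A.13}$$

Put $\beta_l=|B_l\cap B_{l+1}|$. By (G1), $N_i(v_l)\ne0$ for some $i\in S_l$, so $\beta_l\ge1$. If $\sigma_l=0$, the unit vector $v_{l+1}$ vanishes on $B_l$, so $\beta_l\le n-1$.

Let $a<b$ be consecutive zeros of $\sigma$. We claim that $\beta_b>\beta_a$. If not, let $e\in(a,b]$ be the first index with $\beta_e\le\beta_a$. Then $\beta_l\ge\beta_e$ for $a\le l\le e$, so (G2) applies to the sets $B_a,\dots,B_{e+1}$.

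Put $s_{a+1}=1$ and $s_{l+1}=s_l^2/\sigma_l$ for $a<l<e$. By (A.13) and the homogeneity of $N$, the nonzero vectors $s_lv_l$, $a<l\le e$, solve (A.8) for these sets. This contradicts (G2) and proves the claim.

Thus $\beta_l$ increases strictly along the zeros of $\sigma$, and its values there lie in $\{1,\dots,n-1\}$. There are at most $n-1$ zeros, and the first assertion follows.

Let $A_k=|\log\gamma_k|$. This sequence is eventually increasing, and $A_{k+1}\le2A_k+O(1)$ by Lemma A.4. In each late block of $K$ steps, all but $n-1$ satisfy $A_{k+1}\ge2A_k-\log C_K$. Hence

$$2^{1-(n-1)/K}\le\liminf A_k^{1/k}\le\limsup A_k^{1/k}\le2.$$

Letting $K\to\infty$ gives the stated limit.

Finally, (1.2) and (A.2) give $\gamma_{k+1}\le\eta_k\gamma_k+O(\gamma_k^2)$. If $\eta_k=o(\gamma_{k-1})$, this yields first $\gamma_k=o(\gamma_{k-1})$ and then (2.2). If $\eta_k=o(\gamma_k^{\varphi-1})$, it yields $\gamma_k=o(\gamma_{k-1}^\varphi)$. Since $\varphi(\varphi-1)=1$, we again have $\eta_k=o(\gamma_{k-1})$. ∎

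**Proof of Corollary 2.4.** We have $\tau_k\ge1+t-o(1)$. The logarithm of the R-order is the lower limit of the running averages of $\log\tau_k$, starting from any sufficiently late index.

(i) Let $1+t<\bar\tau<\min\{3/2,1/(1-t)\}$. If $\tau_k\le\bar\tau$, then

$$\frac{\log q_{k+1}}{\log q_k}=\frac{\tau_k(\tau_{k+1}-1)}{\tau_k-1}\ge\frac{t\bar\tau}{\bar\tau-1}-o(1),\qquad\text{and}\qquad\frac{t\bar\tau}{\bar\tau-1}>1.$$

Infinitely many windows of $m$ steps with all $\tau_k\le\bar\tau$ would therefore give (2.1) with $K=m-1$, contrary to Theorem 2.1. So every late window of $m$ steps contains one with $\tau_k>\bar\tau$. Average, and let $\bar\tau$ increase to its upper limit.

(ii) If the R-order is $1+t$, the averages of $|\log(\tau_k/(1+t))|$ have lower limit zero. There is then a sequence of windows of length $n$ on which $\tau_k\to1+t$. Part (i) and (A.10) leave only the three stated values of $t$. ∎

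**Proof of Theorem 4.1.** The map $x\mapsto y$ has derivative $H^*$ at $0$, so we may use $y$ as a local coordinate. When all $y_i\ne0$, let $\Phi(y)$ be the value of $y^+$ obtained with $n-1$ CG steps.

*Step 1: the map $\Phi$.* The residual after $n-1$ steps has a classical closed form (cf. [8] and [3, Section 3]). Let $\lambda_i$ be the eigenvalues of $H$, and put $\hat w_i=\prod_{l\ne i}(\lambda_l-\lambda_i)^{-1}$. The relations $\sum_i\rho_iy_i\lambda_i^s=0$, $0\le s\le n-2$, force $\rho_iy_i=\omega\hat w_i$ for a scalar $\omega$. Lagrange interpolation of $R(\lambda_i)=\rho_i/y_i$ gives

$$1=R(0)=\omega\,\det H\sum_i\frac{\hat w_i^2}{\lambda_iy_i^2}.$$

Let $y\to0$ with $y_b=o(|y_i|)$ for $i\ne b$ and $y_i=o(|y_a|)$ for $i\ne a$. Then

$$\rho_i=(\alpha_{ib}+o(1))\frac{y_b^2}{y_i},\qquad\alpha_{ib}=\frac{w_i\mu_b}{w_b^2\det H^*}. \tag{A.14}$$

In particular $\|r\|\asymp y_b$, and (A.4) gives

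$$\Phi_i=(\alpha_{ib}+o(1))\frac{y_b^2}{y_i}+(\nu_{ia}+o(1))y_a^2. \tag{A.15}$$

*Step 2: a cycle of regions.* Let $(a,b,d)$ run cyclically through $(1,2,1),(2,1,2)$ in case (a), and through $(1,2,3),(2,3,1),(3,1,2)$ in case (b). Here $a$ marks the largest component, $b$ the smallest, and $d$ the one to be cancelled. Primes refer to the next triple, so $a'=b$ and $b'=d$. Put

$$\xi(y)=-\frac{\alpha_{db}\,y_b^2}{\nu_{da}\,y_d\,y_a^2}.$$

Let $\mathcal D$ consist of the points with nonzero coordinates for which $|y_a|\le\varepsilon$, $1/2\le\xi\le2$, and

- in case (a): $\nu_{bb}y_b<0$, and $|y_a|^{5/4}\le|y_i|\le|y_a|^{23/20}$ for $i\ge3$;
- in case (b): $|\ell(y)|\le\Lambda$, where $\ell(y)=\log|y_d|-(2/\varphi)\log|y_a|$, and $|y_d|\le|y_i|\le\Lambda|y_d|$ for $i\ge4$.

We choose $\Lambda$ large and then $\varepsilon$ small. On $\mathcal D$ we have $y_b\asymp|y_a|^\tau$, and (A.15) holds uniformly as $\varepsilon\to0$. Hence

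$$\Phi_b=(\alpha_{bb}+o(1))y_b,\qquad\Phi_d=\nu_{da}y_a^2(1-\xi+o(1)). \tag{A.16}$$

In particular $0<|\Phi_b|\le|y_a|/2$. We check that $\Phi(y)$ satisfies all the conditions for $\mathcal D'$ that do not involve $\Phi_d$.

In case (a), for $i\ge3$ we have $\Phi_i\asymp|y_a|^3/|y_i|$. Up to constants, this lies between $|\Phi_b|^{37/30}$ and $|\Phi_b|^{7/6}$. Both exponents are strictly between $23/20$ and $5/4$, as required.

In case (b), $\Phi_a=(\nu_{aa}+o(1))y_a^2$ and $\Phi_b\asymp|y_a||y_d|^{1/2}$. Using $2\varphi-2=2/\varphi$, we get

$$\ell'(\Phi)=-\ell(y)/\varphi+O(1),$$

with the $O(1)$ bound independent of $\Lambda$. So $|\ell'(\Phi)|\le\Lambda$ for large $\Lambda$. For $i\ge4$, $\Phi_i/y_a^2$ differs from $\nu_{ia}$ by at most $2|w_i\nu_{da}/w_d|+o(1)$. By (4.1), $|\Phi_a|\le|\Phi_i|\le\Lambda|\Phi_a|$ for large $\Lambda$.

In both cases $\xi'(\Phi)=\Phi_d^2/\Gamma$, where

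$$\Gamma=-\frac{\nu_{bb}\Phi_b^3}{\alpha_{ba}}\ \text{ in case (a)},\qquad\Gamma=-\frac{\nu_{ab}\Phi_a\Phi_b^2}{\alpha_{ad}}\ \text{ in case (b)}.$$

Since $\alpha_{ib}$ has the sign of $w_i$, the sign conditions make $\Gamma$ positive. It is continuous on $\mathcal D$, and $\Gamma=o(y_a^4)$.

*Step 3: an orbit that stays in the regions.* A *crossing* of $\mathcal D$ is a continuous path in $\mathcal D$, defined on a compact interval, with $\xi=1/2$ at one end and $\xi=2$ at the other. One is obtained by fixing admissible values of the other coordinates and varying $y_b$.

By (A.16), $\Phi_d$ has opposite signs at the two ends of a crossing, and $\xi'(\Phi)>2$ at both. In between, $\xi'(\Phi)$ vanishes somewhere. Start from the end where $\nu_{dd}\Phi_d<0$ in case (a), and from either end in case (b). Take the first point where $\xi'(\Phi)=1/2$, and the last point before it where $\xi'(\Phi)=2$. Up to that first point $\Phi_d$ keeps its sign. So $\Phi$ maps the subpath between the two points to a crossing of $\mathcal D'$.

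Repetition gives nested compact parameter intervals. A point in their intersection has an orbit that remains in the successive regions. Along it, $\gamma_k=O(\varepsilon2^{-k})$ and $\gamma_{k+1}\asymp\gamma_k^\tau$.

*Step 4: the stopping rule.* For small $\varepsilon$, we have $\eta_k=\kappa\gamma_k^t$ along the whole orbit. After $n-1$ CG steps, $\|r\|\asymp\gamma^\tau$ with constants independent of $\varepsilon$. So (1.2) holds under either assumption on $t$ and $\kappa$.

After $1\le j\le n-2$ steps, at least two eigenvalues are a fixed distance from all roots of $R$. Hence $\|r\|$ is at least a positive multiple of the second smallest $|y_i|$, and so of $\gamma^{5/4}$; here we use $2/\varphi<5/4$. Since $t>1/4$, (1.2) fails for small $\varepsilon$. TNCG therefore takes exactly $n-1$ CG steps at each iterate and follows the orbit. ∎

**Proof of Theorem 4.2.** The Hessian is diagonal, so $y=g$. Formula (A.14) uses only continuity of $H$. Let $(a,b)$ alternate between $(1,2)$ and $(2,1)$, and suppose that $y_b\asymp|y_a|^\tau$. One CG step gives $p_a=-(1+o(1))x_a$ and $p_b=O(|y_b|)$.

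The $b$th component of $g^+-r$ is then $o(|y_b|)$. Direct substitution shows that the $a$th is $-(\nu_a+o(1))|y_a|^{2\tau}/y_a$, where $\nu_a=4\tau(\tau-1)\mu_a^{-2\tau}\operatorname{sign}w_a$. With $\xi=\alpha_{ab}y_b^2/(\nu_a|y_a|^{2\tau})>0$, we obtain

$$\Phi_b=(\alpha_{bb}+o(1))y_b,\qquad\Phi_a=\nu_a\frac{|y_a|^{2\tau}}{y_a}(\xi-1+o(1)).$$

Take $\mathcal D=\{0<|y_a|\le\varepsilon,\ 1/2\le\xi\le2\}$. Along a crossing, $\Phi_a$ changes sign, so $\xi'(\Phi)$ vanishes somewhere. At both ends, $\xi'(\Phi)\asymp|y_a|^{-2(\tau-1)^2}$, which exceeds $2$ for small $\varepsilon$.

Step 3 above now gives an orbit with $\gamma_{k+1}\asymp\gamma_k^\tau$. Since $t<\tau-1$, one CG step satisfies (1.2) along it. ∎

## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method", *Annals of the Institute of Statistical Mathematics* 11 (1959) 1–16.

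[2] E. Cătinaş, "Inexact perturbed Newton methods and applications to a class of Krylov solvers", *Journal of Optimization Theory and Applications* 108 (2001) 543–571.

[3] M.J. Colbrook, G. Stepaniants and A. Townsend, "A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics", arXiv:2609.04659 (2026).

[4] R.S. Dembo, S.C. Eisenstat and T. Steihaug, "Inexact Newton methods", *SIAM Journal on Numerical Analysis* 19 (1982) 400–408.

[5] R.S. Dembo and T. Steihaug, "Truncated-Newton algorithms for large-scale unconstrained optimization", *Mathematical Programming* 26 (1983) 190–212.

[6] S.C. Eisenstat and H.F. Walker, "Choosing the forcing terms in an inexact Newton method", *SIAM Journal on Scientific Computing* 17 (1996) 16–32.

[7] A. Epstein, "Integrality and rigidity for postcritically finite polynomials", *Bulletin of the London Mathematical Society* 44 (2012) 39–46.

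[8] G.E. Forsythe, "On the asymptotic directions of the s-dimensional optimum gradient method", *Numerische Mathematik* 11 (1968) 57–76.

[9] M.R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems", *Journal of Research of the National Bureau of Standards* 49 (1952) 409–436.

[10] T. Kato, *Perturbation theory for linear operators* (Springer, Berlin, 1966).

[11] B. Liu, C. Li and Z. Wen, "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596 (2026).

[12] J. Nocedal and S.J. Wright, *Numerical optimization*, 2nd ed. (Springer, New York, 2006).

[13] J.M. Ortega and W.C. Rheinboldt, *Iterative solution of nonlinear equations in several variables* (Academic Press, New York, 1970).

[14] Q. Rebjock and N. Boumal, "Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices", arXiv:2311.07404 (2023).

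[15] Y. Yuan, "On the least Q-order of convergence of variable metric algorithms", *IMA Journal of Numerical Analysis* 4 (1984) 233–239.
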